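# A short proof of Goebel's theorem on duality and uniqueness for stationary Hamilton-Jacobi equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be a finite concave-convex Hamiltonian with a saddle point of value zero at the origin. Under a growth condition on $H$, Goebel proved the equivalence of four properties: uniqueness of solutions to the stationary Hamilton-Jacobi equation, uniqueness for the dual equation, conjugacy of the two infinite horizon value functions, and their simultaneous approximation by dual finite horizon problems. Solutions here are lower semicontinuous, convex, nonnegative, and zero at the origin. We give a short proof from textbook facts. It uses neither the time-dependent Hamilton-Jacobi equation nor strong duality on finite horizons, and it does not need the growth condition. The main step is an exact identity for a feedback built from the Moreau envelope of a solution.

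*2020 Mathematics Subject Classification.* Primary 49N15; Secondary 49L20.

*Key words and phrases.* Concave-convex Hamiltonian, infinite horizon, conjugate value functions, Moreau envelope, proximal aiming.

## 1. Introduction

A stationary Hamilton-Jacobi equation can have many convex solutions, and the value functions of two dual control problems on $[0,\infty)$ can fail to be conjugate. Goebel [9, Theorem 2.1] discovered that the two failures occur together. In the convex setting described below, he showed that each of the following properties implies the others:

- The Hamilton-Jacobi equation has only one normalized convex solution.
- The same is true of the dual equation.
- Up to a sign in the argument, each value function is the conjugate of the other.
- For some conjugate pair of terminal costs, the finite horizon value functions epi-converge to the infinite horizon ones.

His proof draws on the finite horizon theory of Rockafellar and Wolenski [17] and on a uniqueness theorem of Galbraith [8]. In Section 2 we prove the whole theorem without these results, working directly on $[0,\infty)$. Section 3 shows that Goebel's sufficient condition for the four properties then follows in a few lines.

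The following is our only standing hypothesis.

**Assumption 1.1.** The Hamiltonian $H:\mathbb R^{2n}\to\mathbb R$ is concave in $x$, convex in $y$, and

$$H(x,0)\le 0\le H(0,y)\qquad\text{for all }x,y\in\mathbb R^n. \tag{1.1}$$

In place of (1.1), Goebel requires

$$-\theta(x)-\alpha|x||y|\le H(x,y)\le\theta(y)+\alpha|x||y| \tag{1.2}$$

for a constant $\alpha$ and a finite convex function $\theta\ge0$ with $\theta(0)=0$. Setting $y=0$ and then $x=0$ shows that (1.2) implies (1.1). The converse is false. The function $(\max\{0,x+y^2\})^2-x^2$ on $\mathbb R^2$ satisfies Assumption 1.1, but it equals $2xy^2+y^4$ for $x\ge0$, which rules out (1.2).

An *arc* is a locally absolutely continuous function from an interval to $\mathbb R^n$. The Lagrangian and the value function are

$$L(x,v)=\sup_y\{y\cdot v-H(x,y)\},\qquad V(\xi)=\inf\left\{\int_0^\infty L(x,\dot x)\,dt\ \Big|\ x(0)=\xi\right\},$$

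the infimum being over arcs. Both may take the value $+\infty$. As a supremum of continuous convex functions of $(x,v)$, the Lagrangian is convex and lower semicontinuous (lsc). By (1.1), $L\ge0$ and $L(0,0)=0$. Writing $\partial$ for the subdifferential of convex analysis, we have from the definition of $L$ that

$$L(x,v)+H(x,y)\ge y\cdot v,\quad\text{with equality if and only if }v\in\partial_yH(x,y). \tag{1.3}$$

### 1.1. The value function as the least solution

A *solution* of

$$H(x,-\partial f(x))=0\ \text{ for all }x\in\mathbb R^n,\qquad f\ge0,\qquad f(0)=0 \tag{1.4}$$

will always be an lsc convex function $f:\mathbb R^n\to(-\infty,+\infty]$, necessarily proper. The equation requires $H(x,y)=0$ whenever $-y\in\partial f(x)$.

The substance of Goebel's theorem is that $V$ is the least solution of (1.4). In [9] this is obtained through the time-dependent Hamilton-Jacobi equation. Finite horizon value functions satisfy that equation by [17], and are its only solutions by [8]. An existence theorem from [17] and a compactness theorem from [14] then allow the horizon to tend to infinity. We know of no other published proof in this generality. Goebel and Subbotin [10] gave a self-contained duality analysis of a special case, the linear-quadratic regulator with input constraints. For related comparison results on finite horizons, with finite-valued Lagrangians, see Dal Maso and Frankowska [5].

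We adapt two known ideas. To see that $V$ is a solution, we test a subgradient along one arc forward in time and another backward in time. This is the pattern of the theory of semicontinuous solutions of Barron and Jensen [2] and Frankowska [7].

To see that $V$ lies below any solution $f$, we choose the velocity at $x$ by using the equation at the proximal point $z$ of $x$. This is proximal aiming, which goes back to Krasovskii and Subbotin [11]; see also [4]. Clarke, Ledyaev, Sontag, and Subbotin [3] combined it with Moreau envelopes to construct stabilizing feedback. What makes the argument short here is that we also evaluate the running cost at $z$. The envelope then decreases at exactly the rate $L(z,\dot x)$, and there is no error term to estimate.

### 1.2. The dual problem

The Hamiltonian $\overline H(y,x)=-H(x,y)$ also satisfies Assumption 1.1. Its Lagrangian and value function, studied by Rockafellar [12, 15], are

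$$M(y,w)=\sup_x\{w\cdot x+H(x,y)\},\qquad W(\eta)=\inf\left\{\int_0^\infty M(y,\dot y)\,dt\ \Big|\ y(0)=\eta\right\}.$$

For $\overline H$, problem (1.4) reads

$$H(-\partial g(y),y)=0\ \text{ for all }y\in\mathbb R^n,\qquad g\ge0,\qquad g(0)=0. \tag{1.5}$$

Thus whatever we prove about $V$ and (1.4) applies to $W$ and (1.5).

With $f^*$ denoting the convex conjugate, put

$$f^\dagger(y)=f^*(-y)=\sup_x\{-x\cdot y-f(x)\}.$$

On proper lsc convex functions, this operation reverses order and satisfies $f^{\dagger\dagger}=f$ [13, Theorem 12.2]. It preserves the normalization $f\ge0$, $f(0)=0$, because $f^\dagger\ge-f(0)$ and $f^\dagger(0)=-\inf f$. Moreover,

$$-y\in\partial f(x)\iff f(x)+f^\dagger(y)=-x\cdot y\iff -x\in\partial f^\dagger(y).$$

Hence, as observed in [9], *the map $f\mapsto f^\dagger$ is an order-reversing bijection from the solutions of (1.4) onto those of (1.5).*

The definitions of $L$ and $M$ give $L(x,v)+M(y,w)\ge y\cdot v+w\cdot x$. Integrating along any two arcs yields the weak duality inequality of [12]:

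$$\int_0^\tau L(x,\dot x)\,dt+\int_0^\tau M(y,\dot y)\,dt\ \ge\ x(\tau)\cdot y(\tau)-x(0)\cdot y(0). \tag{1.6}$$

### 1.3. Finite horizons

For a proper lsc convex function $\phi$, define

$$
\begin{aligned}
V_\phi(\tau,\xi)&=\inf\left\{\int_0^\tau L(x,\dot x)\,dt+\phi(x(\tau))\ \Big|\ x(0)=\xi\right\},\\
W_{\phi^*}(\tau,\eta)&=\inf\left\{\int_0^\tau M(y,\dot y)\,dt+\phi^*(-y(\tau))\ \Big|\ y(0)=\eta\right\},
\end{aligned}
$$

with values in $[-\infty,+\infty]$. Under (1.2), these functions are conjugate up to sign [17], and [9] uses that theorem. For us (1.6) will be enough.

Cutting and concatenating arcs at time $\tau$ gives the principle of optimality,

$$V_V(\tau,\cdot)=V\qquad\text{for all }\tau\ge0. \tag{1.7}$$

Recall that $k_i$ *epi-converges* to $k$ if, at each $\xi$, one has $\liminf k_i(\xi_i)\ge k(\xi)$ for all sequences $\xi_i\to\xi$, and $\limsup k_i(\xi_i)\le k(\xi)$ for at least one. Epi-convergence as $\tau\to\infty$ means epi-convergence along every sequence $\tau_i\to\infty$.

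## 2. Equivalence

Statements (a)–(d) below are those of [9, Theorem 2.1]. Statement (e) is a convenient intermediate step.

**Theorem 2.1** (equivalence). *Under Assumption 1.1, the following are equivalent:*

- (a) *$V$ is the unique solution of (1.4).*
- (b) *$W$ is the unique solution of (1.5).*
- (c) *$W=V^\dagger$, or equivalently $V=W^\dagger$.*
- (d) *For some proper lsc convex $\phi$, the functions $V_\phi(\tau,\cdot)$ and $W_{\phi^*}(\tau,\cdot)$ epi-converge to $V$ and $W$, respectively, as $\tau\to\infty$.*
- (e) *$V(\xi)+W(\eta)\ge-\xi\cdot\eta$ for all $\xi,\eta\in\mathbb R^n$.*

Besides Gronwall's inequality and the theorems of Fatou, Mazur, and Dunford–Pettis, the proof uses three textbook facts.

(i) *Peano's theorem for inclusions* ([6, §7]; see also [1, Chapter 2]). Let $G:\mathbb R^n\rightrightarrows\mathbb R^n$ be locally bounded, with closed graph and nonempty convex values. For each $\xi$ there is an arc on an interval $[0,T)$, $0<T\le\infty$, that satisfies $x(0)=\xi$ and $\dot x\in G(x)$ almost everywhere, and is unbounded if $T<\infty$. Applying this to $-G$ gives solutions backward in time.

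(ii) *A finite concave-convex function on $\mathbb R^{2n}$ is continuous* [13, Theorem 35.1]. It follows that $\partial_yH$, whose values are nonempty and convex, has closed graph. It is also locally bounded, since $v\in\partial_yH(x,y)$ implies $|v|\le\max_{|e|\le1}H(x,y+e)-H(x,y)$. So (i) applies to the composition of $\partial_yH$ with any continuous map $\mathbb R^n\to\mathbb R^{2n}$.

(iii) *Moreau's theorem* ([13, Theorem 31.5], [16, Theorem 2.26]). For $f$ proper, lsc, and convex, and $\lambda>0$, the envelope

$$f_\lambda(x)=\min_z\left\{f(z)+\frac{|x-z|^2}{2\lambda}\right\}$$

is continuously differentiable. The minimizer $P_\lambda(x)$ is unique and continuous in $x$, and $\nabla f_\lambda(x)\in\partial f(P_\lambda(x))$.

The first lemma is Tonelli's compactness argument. It plays the role of [9, Lemma 2.2], but allows $L$ to be evaluated slightly off the arc.

**Lemma 2.2** (compactness).

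(a) *There is a constant $c\ge0$ with the following property. If $x$ is an arc on $[0,T)$, $z$ is continuous, $|z-x|\le1$, and $\int_0^TL(z,\dot x)\,dt\le K$, then*

$$|x(t)|\le(2+|x(0)|+K)\,e^{ct}\qquad\text{for }0\le t<T.$$

(b) *Let $x_i$ be arcs and $z_i$ continuous functions on $[0,\infty)$, with $x_i(0)\to\xi$ and $z_i-x_i\to0$ uniformly. Then some arc $x$ with $x(0)=\xi$ satisfies*

$$\int_0^\infty L(x,\dot x)\,dt\le\liminf_{i\to\infty}\int_0^\infty L(z_i,\dot x_i)\,dt.$$

*Proof.* For $r>0$ let $c_r=\max\{H(x,y): |x|\le1,\ |y|\le r\}\ge0$. Given $z,v\in\mathbb R^n$, put $s=1+|z|$. Convexity and $L(0,0)=0$, followed by (1.3), give

$$L(z,v)\ \ge\ s\,L(z/s,v/s)\ \ge\ r|v|-c_r(1+|z|). \tag{2.1}$$

In (a), the case $r=1$ yields $|x(t)|\le|x(0)|+K+c_1\int_0^t(2+|x|)$. Gronwall's inequality for $2+|x|$ proves the claim with $c=c_1$.

In (b), we may suppose that the lower limit is a finite number $K$. After passing to a subsequence, the integrals converge to $K$ and are at most $K+1$, and $|z_i-x_i|\le1$. For each $\tau$, part (a) gives a bound $1+|z_i|\le R_\tau$ on $[0,\tau]$ that is independent of $i$. By (2.1), for measurable $E\subset[0,\tau]$,

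$$\int_E|\dot x_i|\,dt\le\frac{K+1+c_rR_\tau\operatorname{meas}E}{r}.$$

Since $r$ is arbitrary, the $\dot x_i$ are bounded in $L^1(0,\tau)$ and uniformly integrable. By the Dunford–Pettis theorem and diagonalization, a subsequence converges weakly in every $L^1(0,\tau)$ to a function $v$. Put $x(t)=\xi+\int_0^tv$. Along the subsequence, $z_i\to x$ pointwise and boundedly on $[0,\tau]$, hence in $L^1(0,\tau)$.

The functional $(z,v)\mapsto\int_0^\tau L(z,v)\,dt$ on $L^1\times L^1$ is convex, and it is lsc by Fatou's lemma. By Mazur's theorem it is weakly lsc. Hence $\int_0^\tau L(x,\dot x)\,dt\le K$ for every $\tau$. $\square$

**Lemma 2.3** (Hamilton-Jacobi equation). *$V$ is a solution of (1.4), and the infimum defining $V(\xi)$ is attained whenever it is finite.*

*Proof.* The properties of $L$ make $V$ convex and nonnegative, with $V(0)=0$. Given $\xi_i\to\xi$, choose arcs $x_i$ from $\xi_i$ with cost at most $V(\xi_i)+1/i$. Lemma 2.2(b), with $z_i=x_i$, gives an arc from $\xi$ with cost at most $\liminf V(\xi_i)$. This proves lower semicontinuity, and the case $\xi_i=\xi$ proves attainment.

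Let $-\eta\in\partial V(\xi)$. Then $V(\xi)$ is finite and $\xi$ minimizes $U(x)=V(x)+\eta\cdot x$.

First let $x$ be an optimal arc from $\xi$, so that $V(\xi)\ge\int_0^\tau L(x,\dot x)\,dt+V(x(\tau))$. By (1.3),

$$0\le U(x(\tau))-U(\xi)\le\int_0^\tau\big(\eta\cdot\dot x-L(x,\dot x)\big)\,dt\le\int_0^\tau H(x,\eta)\,dt.$$

Dividing by $\tau$ and letting $\tau\downarrow0$ gives $H(\xi,\eta)\ge0$.

Next, use (i) and (ii) to solve $\dot x\in\partial_yH(x,\eta)$ backward from $x(0)=\xi$, with $\eta$ fixed. For small $\tau>0$, (1.7) gives $V(x(-\tau))\le\int_{-\tau}^0L(x,\dot x)\,dt+V(\xi)$. Equality now holds in (1.3), so

$$0\le U(x(-\tau))-U(\xi)\le\int_{-\tau}^0\big(L(x,\dot x)-\eta\cdot\dot x\big)\,dt=-\int_{-\tau}^0H(x,\eta)\,dt.$$

The same passage to the limit gives $H(\xi,\eta)\le0$. $\square$

**Lemma 2.4** (minimality). *Every solution $f$ of (1.4) satisfies $f\ge V$.*

*Proof.* Fix $\xi$ with $f(\xi)<\infty$, and $\lambda>0$ with $2\lambda f(\xi)\le1$. By (i)–(iii), the inclusion

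$$\dot x\in\partial_yH\big(P_\lambda(x),-\nabla f_\lambda(x)\big),\qquad x(0)=\xi,$$

has a solution on some $[0,T)$ that is unbounded if $T<\infty$. Put $z(t)=P_\lambda(x(t))$ and $y(t)=-\nabla f_\lambda(x(t))$. Then $-y\in\partial f(z)$, so $H(z,y)=0$. Since $\dot x\in\partial_yH(z,y)$, the equality case of (1.3) gives

$$\frac d{dt}f_\lambda(x)=-y\cdot\dot x=-L(z,\dot x)\quad\text{almost everywhere.}$$

Integrate, and write out $f_\lambda(x(\tau))$. For every $\tau<T$,

$$\int_0^\tau L(z,\dot x)\,dt+f(z(\tau))+\frac{|x(\tau)-z(\tau)|^2}{2\lambda}=f_\lambda(\xi)\le f(\xi). \tag{2.2}$$

All three terms on the left are nonnegative. Therefore

$$\int_0^TL(z,\dot x)\,dt\le f(\xi),\qquad \sup_{[0,T)}|x-z|\le\sqrt{2\lambda f(\xi)}\le1,$$

and Lemma 2.2(a) forces $T=\infty$. Now apply Lemma 2.2(b) to these pairs $(x,z)$ along a sequence $\lambda\downarrow0$. It produces an arc from $\xi$ with cost at most $f(\xi)$. $\square$

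It remains to assemble the theorem. The use of order reversal and the choice $\phi=V$ below are Goebel's.

*Proof of Theorem 2.1.* By Lemmas 2.3 and 2.4, applied to $H$ and to $\overline H$, the least solutions of (1.4) and (1.5) are $V$ and $W$. By the bijection of Section 1.2, the greatest solutions are $W^\dagger$ and $V^\dagger$, respectively. In particular,

$$V\le W^\dagger. \tag{2.3}$$

- (a) ⇔ (c) ⇔ (b). Uniqueness holds exactly when the least and greatest solutions coincide. So (a) says that $V=W^\dagger$, and (b) says that $W=V^\dagger$. These two equalities are equivalent because $\dagger$ is an involution.

- (c) ⇒ (d). Take $\phi=V$. The dual terminal cost is then $V^\dagger=W$. By (1.7) and its dual version, $V_\phi(\tau,\cdot)=V$ and $W_{\phi^*}(\tau,\cdot)=W$ for all $\tau$. Since $V$ and $W$ are lsc, these constant families epi-converge to $V$ and $W$.

- (d) ⇒ (e). We may assume that $V(\xi)$ and $W(\eta)$ are finite. Epi-convergence provides $\xi_i\to\xi$ and $\eta_i\to\eta$ with $V_\phi(i,\xi_i)\to V(\xi)$ and $W_{\phi^*}(i,\eta_i)\to W(\eta)$. These values are thus finite for large $i$. Add Fenchel's inequality $\phi(x(\tau))+\phi^*(-y(\tau))\ge-x(\tau)\cdot y(\tau)$ to (1.6), with $\tau=i$, and take the infimum over both arcs. This gives
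$$V_\phi(i,\xi_i)+W_{\phi^*}(i,\eta_i)\ge-\xi_i\cdot\eta_i,$$
and (e) follows in the limit.

- (e) ⇒ (c). Statement (e) says that $V\ge W^\dagger$, and (2.3) is the reverse inequality. $\square$

## 3. Sufficient conditions

Statement (e) can be tested along optimal arcs. The calculation below appears in the proof of [9, Proposition 3.7], where conjugacy is a hypothesis. Theorem 2.1 turns it into a criterion for conjugacy.

**Corollary 3.1** (transversality). *Under Assumption 1.1, the statements of Theorem 2.1 hold if and only if, whenever $V(\xi)$ and $W(\eta)$ are finite, there are optimal arcs $x$ for $V(\xi)$ and $y$ for $W(\eta)$ with*

$$\limsup_{t\to\infty}\,x(t)\cdot y(t)\ge0.$$

*Proof.* For optimal arcs, (1.6) and $L,M\ge0$ give $V(\xi)+W(\eta)+\xi\cdot\eta\ge x(t)\cdot y(t)$ for all $t$. Hence the condition implies (e).

Conversely, optimal arcs exist by Lemma 2.3. Along them $V(x(t))$ and $W(y(t))$ tend to zero, being bounded by tails of convergent integrals. By (e), $x(t)\cdot y(t)\ge-V(x(t))-W(y(t))$, and the condition follows. $\square$

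This recovers [9, Theorem 3.4] without constructing a terminal cost or proving epi-convergence.

**Corollary 3.2** (Goebel's sufficient condition). *Let Assumption 1.1 hold, and let $C,D\subset\mathbb R^n$ be compact sets with $c\cdot d\ge0$ for all $c\in C$ and $d\in D$. Suppose that from each point where $V$ is finite there is an optimal arc whose distance to $C$ tends to zero, and likewise for $W$ and $D$. Then all the statements of Theorem 2.1 hold.*

*Proof.* Two such arcs $x$ and $y$ are bounded, and every cluster point of $(x(t),y(t))$ as $t\to\infty$ lies in $C\times D$. Thus $\liminf_{t\to\infty} x(t)\cdot y(t)\ge0$, and Corollary 3.1 applies. $\square$
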